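# Adversarial Multi-Armed Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-armed bandit (MAB) problem with cost subsidy, each arm has a known price. The agent wants to pay as little as possible while earning a $1-\alpha$ fraction of the best arm's reward. Sinha et al. (2021) showed that the minimax regret for stationary rewards is $\tilde\Theta(K^{1/3}T^{2/3})$ and left the adversarial case open. We determine the adversarial minimax regret up to logarithmic factors. With $K$ arms, $L$ distinct prices, and a benchmark arm whose own quality regret is at most $D$, it is

$$\tilde\Theta\Big(\min\big\{LD+(KL^2)^{1/3}T^{2/3},\ \ D^{2/3}T^{1/3}+K^{1/4}T^{3/4}\big\}\Big).$$

When $D$ exceeds the stationary rate, we also find the minimax regret for each individual price vector. Our algorithm runs a variant of EXP3 under a price cap chosen by a tree search. Its quality guarantee holds on every reward sequence. Lastly, we solve three variants of the problem. In one of them the subsidy compounds, and the best attainable fraction of the reward is exactly $(1-\alpha)^{L-1}$.

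## 1 Introduction

In the MAB problem with cost subsidy (Sinha et al., 2021), an arm is acceptable if its mean reward is at least $1-\alpha$ times the largest mean. The agent should play the cheapest acceptable arm. Performance is measured separately in reward and in money, because the two need not have a meaningful exchange rate.

The existing theory assumes that reward distributions never change, which the motivating applications do not guarantee. The delivery rate of an SMS aggregator moves with outages and congestion, and the response of an advertising audience moves with the time of day. Sinha et al. therefore asked for an algorithm for adversarial rewards, and whether the EXP3 family (Auer et al., 2002) could supply one. This paper answers that question.

The difficulty is that evidence about prices is one-sided. A period of poor rewards can show that a price is too low. No period of good rewards shows that it is high enough, since the rewards may collapse later. Trying every price in turn loses quality at each step, while skipping prices risks overpaying until the end of the horizon.

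### 1.1 Problem Formulation

There are $K$ arms with known prices $c=(c_1,\dots,c_K)\in[0,1]^K$, taking $L$ distinct values. We assume $2\le L\le K\le T$ and $T\ge16$. The subsidy factor $\alpha\in[0,1)$ is known, and $\beta=1-\alpha$.

An instance fixes, for every round $t$ and arm $i$, an arbitrary distribution on $[0,1]$ with mean $\mu_{t,i}$. In round $t$ the agent pulls an arm $I_t$ and sees only an independent draw $r_t$ from that arm's current distribution. This covers both stationary rewards and arbitrary deterministic reward sequences.

For a window of rounds $(s,t]$, define

$$R_i(s,t)=\sum_{u=s+1}^t\mu_{u,i},\qquad G(s,t)=\sum_{u=s+1}^t\mu_{u,I_u},\qquad M(t)=\max_iR_i(0,t).$$

The agent should have earned $\beta M(t)$ by round $t$. During the window this target grows by $B(s,t)=\beta(M(t)-M(s))$. The two regrets of a policy $\pi$ are

$$\mathsf{Quality\_Reg}_\pi=\mathbf E\Big[\max_{0\le s\le t\le T}\big(B(s,t)-G(s,t)\big)\Big],\qquad \mathsf{Cost\_Reg}_\pi(i)=\mathbf E\Big[\sum_{t=1}^T(c_{I_t}-c_i)_+\Big].$$

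Fixed arms are judged by the same standard. The quality regret of always pulling arm $i$, up to round $t$, is

$$D_i(t)=\max_{0\le s\le u\le t}\big(B(s,u)-R_i(s,u)\big),\qquad D_i=D_i(T).$$

The benchmark is the cheapest arm with $D_i\le D$. The minimax regret is

$$\mathcal R(c,D)=\inf_\pi\ \sup_{\text{instances},\ i:\,D_i\le D}\big\{\mathsf{Quality\_Reg}_\pi+\mathsf{Cost\_Reg}_\pi(i)\big\}.$$

The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log T$. Constants in lower bounds may depend on $\alpha$.

**Choice of Objective Function.** On a stationary instance, $D_i=0$ exactly when arm $i$ is acceptable. Thus $D=0$ gives the benchmark and the cost regret of Sinha et al. The quantity $D_i$ is small in many other situations:

- It is zero if arm $i$ is acceptable in every round, however the means move.
- It is zero if arm $i$ always has the largest cumulative reward.
- It is at most $4P$ if the means have period $P$ and arm $i$ is acceptable on average.
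- It changes by at most $3\Gamma$ if the means are perturbed with $\sum_t\max_j|\mu'_{t,j}-\mu_{t,j}|\le\Gamma$.

Sinha et al. clip the quality shortfall at zero in each round. This cannot be kept against an adversary. No policy can tell a just-acceptable Bernoulli arm from an arm whose means are a random 0/1 sequence, yet such clipping charges nothing for the first and $\Omega(T)$ for the second.

The choice of windows in $\mathsf{Quality\_Reg}$ does not affect our rates. The upper bounds on it cover all windows, and the lower bounds use only $(0,T]$. The choice does matter for the benchmark, and Section 5.2 solves the two natural alternatives.

**Price Spacing.** Prices enter our bounds through the numbers

$$\theta_n=\max_{p_0<p_1<\dots<p_n}\Big(\sum_{k=1}^n\frac1{p_k-p_{k-1}}\Big)^{-1}\qquad(1\le n<L),$$

where the $p_k$ range over the prices. We set $\theta_n=0$ for $n\ge L$. The sequence is nonincreasing. By Cauchy–Schwarz, $\theta_n\le n^{-2}$, with equality for the prices $0,1/n,\dots,1$. For the prices $1,\frac12,\frac14,\dots$ and $n<L$, it is of order $2^{-n}$.

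### 1.2 Related Work

**Bandits with Cost Subsidy.** Sinha et al. (2021) introduced the problem and found its minimax rate. Juneja et al. (2025, 2026) gave instance-dependent upper and lower bounds, using algorithms that examine arms in order of price. All these results assume stationary rewards. Zhang et al. (2026) study nonstationary satisficing bandits, which have no price objective.

**Adversarial Long-Term Constraints.** Mannor et al. (2009) showed that one cannot in general compete with the best action that is feasible in hindsight. Theorem 7(a) is their argument in our setting. Immorlica et al. (2019) obtain competitive ratios for adversarial bandits with knapsacks, and we borrow their device of cutting an instance short.

Liakopoulos et al. (2019) use benchmarks that are feasible on windows of a fixed length. Sinha and Vaze (2024) measure constraint violation by the worst window. Our definitions follow these ideas. Both papers assume full information, and neither bounds round-by-round overpayment.

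**Tracking and Search.** Our base learner is EXP3.S (Auer et al., 2002), in the Fixed Share form of Herbster and Warmuth (1998). Its analysis on windows is standard (Adamskiy et al., 2016). Searching for a price under asymmetric losses goes back to Kleinberg and Leighton (2003). In their fixed-valuation problem, each trial reveals on which side the answer lies. Here only one side is ever revealed, at a time chosen by the adversary.

### 1.3 Our Contributions

**Lower Bounds.** For every price vector, a policy whose quality regret is much smaller than $nD$ must have cost regret $\Omega(T\theta_n)$. Bandit feedback creates a second obstacle, even when $D=0$. With $K$ distinct prices and $T\ge K^9$, the minimax regret rises from the stationary $K^{1/3}T^{2/3}$ to $KT^{2/3}$.

**Cost-Subsidized EXP3.** We give an algorithm that matches both bounds up to logarithmic factors. It takes a quality budget as input and respects it, up to these factors, on every instance. Its cost guarantee holds against all arms at once and requires no knowledge of the $D_i$.

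**Other Costs and Benchmarks.** If savings may offset overpayments, the minimax regret is $\tilde\Theta(D+K^{1/3}T^{2/3})$. If the benchmark need only be acceptable on every prefix of the horizon, the best reward ratio is $(1-\alpha)^{L-1}$. If it need only be acceptable at the end, no positive ratio is possible.

### 1.4 Outline

Section 2 explains why stationary methods do not carry over. Section 3 states the lower bounds. Section 4 gives the algorithm and the minimax theorem, and Section 5 treats the variants. Complete proofs are in the appendices.

## 2 Performance of Existing Approaches

The explore-then-commit algorithm of Sinha et al. has linear regret even when $D=0$. Suppose both of two arms pay 0 during exploration, and the expensive arm pays 1 afterwards. All lower confidence bounds stay at zero, so the algorithm never leaves the cheap arm.

A natural repair is to keep exploring and to move up the prices as cheap arms fail. This is polynomially worse than the optimal $D^{2/3}T^{1/3}$.

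**Theorem 1.** *Let $1\le D\le T/16$ and $n=\lfloor\frac14\sqrt{T/D}\rfloor$, and let the prices be $0,1/n,\dots,1$. Suppose that on every run, the prices paid by $\pi$ are nondecreasing once at most $\beta\sqrt{DT}/4$ rounds are deleted. Then there are an instance and an arm $i$ with $D_i\le D$ such that*

$$\mathsf{Quality\_Reg}_\pi+\mathsf{Cost\_Reg}_\pi(i)\ge\beta\sqrt{DT}/16.$$

An optimal policy must therefore be able to raise its price and later lower it.

## 3 Lower Bound

The first bound holds for every price vector, even with deterministic rewards and full feedback.

**Theorem 2.** *Let $1\le n<L$, $D>0$ and $n(D+1)\le T/2$. For every policy $\pi$ there are an instance and an arm $i$ with $D_i\le D$ such that*

$$\mathsf{Quality\_Reg}_\pi\ge\tfrac{\beta}{2}\,nD\qquad\text{or}\qquad\mathsf{Cost\_Reg}_\pi(i)\ge\tfrac{\beta}{4}\,T\theta_n.$$

The second bound uses bandit feedback and a benchmark with no quality regret.

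**Theorem 3.** *Let $1\le n\le\min\{K-2,T/2\}$. Some price vector $c$ with $n+2$ distinct prices satisfies*

$$\mathcal R(c,0)\ge\frac{\beta^2}{72}\min\Big\{(n^2K)^{1/3}T^{2/3},\ \frac T{n^2}\Big\}.$$

### 3.1 Proof Overview

Both proofs use one family of instances.

**Definition 1 (Staircase).** Fix prices $p_0<\dots<p_n$, phase lengths $T_1,\dots,T_n$, and a step $0<d\le\min_kT_k$. In each round of phase $k$, arms priced at least $p_k$ pay $d/T_k$ and all other arms pay 0. The instance $\Phi^k$ consists of phases $1,\dots,k$, followed by zero rewards.

On $\Phi^k$, an arm priced $p_{k-1}$ falls behind by only $d$, so it is a valid benchmark. During phase $k$ the agent cannot tell whether more phases will follow. Waiting in every phase gives quality regret of order $nd$. Moving up in phase $k$ risks cost regret $T_k(p_k-p_{k-1})$. Equalizing these products subject to $\sum_kT_k\le T$ produces $T\theta_n$.

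For Theorem 3 we put a noisy opening before the staircase. During the opening, one expensive arm may secretly gain a lead of $d$. That arm then remains a leader throughout the phase in which it stops paying, so it has no quality regret at all. The agent cannot afford to rule out such leads, and it faces the same dilemma in all $n$ phases.

## 4 EXP3-Based Algorithm

Cost-Subsidized EXP3 (CS-EXP3) chooses a price cap in each round and runs exponential weights on the arms under the cap. Its inputs are an exploration rate $\gamma\in(0,\frac12]$ and a quality budget $Q$. Set

$$\ell=\ln(8KT),\qquad\eta=\sqrt{\frac{\gamma\ell}{KT}},\qquad\sigma=12\sqrt{\frac{KT\ell}\gamma},\qquad H=\lceil\log_2L\rceil.$$

Arrange the distinct prices in increasing order at the leaves of a binary tree of height $H$ in which every internal node has two children. For an internal node $v$:

- $w_v$ is the difference between the largest and smallest prices below $v$;
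- $z_v$ is the largest price in its left subtree;
- $\tau_v$ is a visit counter, initially 0.

Let $\hat R_i$, $\hat M$ and $\hat D_i$ be defined like $R_i$, $M$ and $D_i$, with the estimates $\hat r_{t,i}$ below in place of $\mu_{t,i}$.

> **Algorithm 1: Cost-Subsidized EXP3.** For $t=1,\dots,T$:
>
> 1. Set $U_i(t)=\hat D_i(t-1)+\sigma$ for every arm.
> 2. Walk from the root to a leaf. At each internal node $v$ reached:
>    - increase $\tau_v$ by one;
>    - let $j_v$ be the least $j\ge1$ with $w_v\tau_v>T\theta_{2^j}$, and set the tolerance $h_v=2^{1-j_v}Q$;
>    - go left if some arm with $c_i\le z_v$ has $U_i(t)\le h_v$, and go right otherwise.
>
>    The cap $b_t$ is the price at the leaf.
> 3. The allowed arms are $A_t=\{i:c_i\le b_t\}$. If $t=1$ or $b_t\ne b_{t-1}$, reset $q_t$ to the uniform distribution on $A_t$.
> 4. Draw $I_t$ with probabilities $P_{t,i}=(1-\gamma)q_{t,i}+\gamma/K$. Observe $r_t$ and set $\hat r_{t,i}=r_t\mathbf 1\{I_t=i\}/P_{t,i}$.
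> 5. Set $q_{t+1,i}=0$ for $i\notin A_t$. For $i\in A_t$, set
>
> $$q_{t+1,i}=\Big(1-\frac1T\Big)\frac{q_{t,i}e^{\eta\hat r_{t,i}}}{\sum_jq_{t,j}e^{\eta\hat r_{t,j}}}+\frac1{T|A_t|}.$$

Since $\theta_{2^H}=0$, we always have $j_v\le H$.

The product $w_v\tau_v$ bounds the money that node $v$ can have wasted so far. While it is small, the node readily chooses its expensive side. As it grows, the node demands stronger evidence against the cheap side, and the cap may fall.

**Theorem 4.** *Suppose $\sigma\le\min\{Q,T\}$. On every instance, CS-EXP3 satisfies*

$$\mathsf{Quality\_Reg}\le10H^2Q+2\gamma T+1.$$

*For every arm $i$ and every integer $n\ge1$ with $n(D_i+2\sigma)\le Q$, it also satisfies*

$$\mathsf{Cost\_Reg}(i)\le HT\theta_n+\gamma T+1.$$

*On stationary instances, the first bound plus $\gamma T$ holds for the round-by-round quality regret $\mathbf E\sum_t(\beta\max_j\mu_j-\mu_{I_t})_+$ of Sinha et al.*

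Since $\theta_n\le n^{-2}$, the cost regret against every arm $i$ is at most $4HT(D_i+2\sigma)^2/Q^2+\gamma T+1$. Combining Theorem 4 with the lower bounds gives our main result.

**Theorem 5 (Minimax regret).**

*(a) Let $c$ be any price vector, and suppose $K^{1/3}T^{2/3}\le D\le T\theta_1$. Then*

$$\mathcal R(c,D)=\tilde\Theta(n_*D),\qquad\text{where } n_*=\max\{n:nD\le T\theta_n\}.$$

*(b) For every $0\le D\le T$, the supremum of $\mathcal R(c,D)$ over price vectors with $K$ arms and at most $L$ distinct prices is*

$$\tilde\Theta\Big(\min\big\{LD+(KL^2)^{1/3}T^{2/3},\ \ D^{2/3}T^{1/3}+K^{1/4}T^{3/4}\big\}\Big).$$

## 5 Performance with Other Costs and Benchmarks

The algorithms in this section differ from CS-EXP3 only in how they choose the cap.

### 5.1 Net Cost

An agent that cares only about its total bill would replace the cost regret by $\mathbf E\big[(\sum_t(c_{I_t}-c_i))_+\big]$. Call the resulting minimax regret $\mathcal R_{\rm net}(c,D)$.

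**Theorem 6.** *For $0\le D\le T$, we have $\sup_c\mathcal R_{\rm net}(c,D)=\tilde\Theta(D+K^{1/3}T^{2/3})$.*

Under this accounting, an adversary causes only a logarithmic loss when $D\le K^{1/3}T^{2/3}$. Each time a cap proves too low, all earlier rounds turn out to have saved money. The savings finance a larger jump, and $O(\log T)$ jumps suffice.

### 5.2 Benchmarks Tested on Fewer Windows

Call arm $i$ *acceptable at time $t$* if $R_i(0,t)\ge\beta M(t)$. Fix $c$ and $\alpha$, and let $T\to\infty$. A sequence of policies *attains ratio $\rho$* if $\mathbf E\,G(0,T)\ge\rho M(T)-o(T)$. All $o(T)$ terms here are uniform over instances.

**Theorem 7.**

*(a) If the cost regret is $o(T)$ against every arm that is acceptable at time $T$, then no positive ratio is attainable.*

*(b) If the cost regret is $o(T)$ against every arm that is acceptable at all times, then the largest attainable ratio is exactly $(1-\alpha)^{L-1}$.*

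In (b), the intended ratio $1-\alpha$ is therefore attainable if and only if $\alpha=0$ or $L=2$. The reason is that an arm can build up a surplus while a cheaper arm is being played, and spend it once the agent arrives. This happens once per price. The quantity $D_i$ accounts for such spending.

## 6 Conclusion and Future Work

EXP3 does extend to the MAB problem with cost subsidy, once it is paired with a price cap that can move in both directions. The achievable regret is governed by the benchmark's own quality regret and by the spacing of the prices.

Theorems 5 and 6 leave logarithmic gaps. For $D<K^{1/3}T^{2/3}$, we know the rate for the worst price vector but not for each price vector. It would also be useful to handle prices that change adversarially.

---

# Supplementary Material

Appendix A collects technical lemmas. Appendix B proves Theorems 1–3, and Appendix C proves Theorems 4–7.

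## A Technical Lemmas

**Lemma 1 (Spacing).** *Take $n$ disjoint intervals whose endpoints are prices, with widths $w_1,\dots,w_n>0$. If $\tau_k\ge0$ and $\sum_k\tau_k\le T$, then $\min_kw_k\tau_k\le T\theta_n$.*

*Proof.* Order the intervals from left to right. Form a chain from the first left endpoint and all $n$ right endpoints. Its $k$-th gap is at least $w_k$, so $\sum_k1/w_k\ge1/\theta_n$. With $x=\min_kw_k\tau_k$, we get $T\ge x\sum_k1/w_k\ge x/\theta_n$. ∎

**Lemma 2 (Change of measure).** *Let $0<\epsilon\le\frac14$. Suppose two instances agree up to round $t$, except that in some set of rounds arm $j$ is $\mathrm{Ber}(\frac12)$ in the first and $\mathrm{Ber}(\frac12+\epsilon)$ in the second. Let $N_j$ count its pulls in those rounds. The laws of the history up to round $t$ are within total variation distance $\epsilon\sqrt{2\mathbf EN_j}$, where the expectation is under the first instance.*

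*Proof.* By the chain rule, the KL divergence is $-\frac12\ln(1-4\epsilon^2)\,\mathbf EN_j\le4\epsilon^2\mathbf EN_j$. Apply Pinsker's inequality. ∎

The next lemma holds for Algorithm 1 with any rule that chooses the cap from past observations and keeps $A_t$ nonempty. An *epoch* is a maximal run of rounds with the same cap. Note that $U_i(t)$ is always nondecreasing in $t$ and at least $\sigma$.

**Lemma 3 (Clean event).** *Suppose $\sigma\le T$. There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.*

*(i) For all $i$ and $t$, $|\hat R_i(0,t)-R_i(0,t)|\le\sigma/6$ and $D_i(t)\le U_i(t)\le D_i+2\sigma$.*

*(ii) If $(s,t]$ lies in an epoch in which arm $i$ is allowed, then $G(s,t)\ge R_i(s,t)-\sigma-2\gamma(t-s)$.*

*(iii) Let $(s,t]$ lie in an epoch and let $h\ge0$. If all arms are allowed, or some allowed arm has $D_i(t)\le h$, then*

$$B(s,t)-G(s,t)\le h+\sigma+2\gamma(t-s).$$

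*Proof.* Let $a=K/\gamma$. Consider the $K$ martingales $\sum_{u\le t}(\hat r_{u,i}-\mu_{u,i})$ and the martingale $\sum_{u\le t}(r_u-\mu_{u,I_u})$. Their increments have absolute value at most $a$ and conditional variance at most $a$.

By Freedman's inequality (1975), such a martingale reaches $x$ by time $T$ with probability at most $\exp(-x^2/(2aT+2ax))$. For $x=\sigma/6=2\sqrt{aT\ell}\le T$, this is at most $e^{-\ell}$. Let $\mathcal E$ be the event that all $K+1$ martingales stay in $[-\sigma/6,\sigma/6]$. It fails with probability at most $2(K+1)e^{-\ell}\le1/T$.

(i) On $\mathcal E$, $\hat M$ is within $\sigma/6$ of $M$, so $\hat D_i(t)$ is within $2\sigma/3$ of $D_i(t)$. The bounds on $U_i$ follow because $D_i(t)\le D_i(t-1)+1$ and $\sigma\ge3$.

(ii) Let $y_u=\sum_jq_{u,j}\hat r_{u,j}$. Then $y_u\le r_u/(1-\gamma)\le\min\{2,\,r_u+2\gamma\}$. Also $\eta\hat r_{u,j}\le\eta a=\sigma/(12T)\le1$. Using $e^x\le1+x+x^2$ for $x\le1$, Step 5 gives, before any reset,

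$$\ln\frac{q_{u+1,i}}{q_{u,i}}\ge\ln\Big(1-\frac1T\Big)+\eta\hat r_{u,i}-\eta y_u-\eta^2ay_u.$$

Sum over $u\in(s,t]$. The left side sums to at most $\ln(KT)$, since $q_{s+1,i}\ge1/(KT)$. Moreover $T\ln(1-1/T)\ge-2$ and $\ln(KT)+2\le\ell$. Hence

$$\hat R_i(s,t)-\sum_{u=s+1}^tr_u\le\frac\ell\eta+2\eta aT+2\gamma(t-s)=\frac\sigma4+2\gamma(t-s).$$

On $\mathcal E$, replacing the two terms on the left by $R_i(s,t)$ and $G(s,t)$ costs at most $\sigma/3$ each.

(iii) If $D_i(t)\le h$, then $B(s,t)\le R_i(s,t)+h$. If all arms are allowed, choose $i$ with $R_i(0,t)=M(t)$, so that $B(s,t)\le M(t)-M(s)\le R_i(s,t)$. In both cases apply (ii). ∎

## B Proof of Lower Bounds

**Lemma 4.** *Consider a staircase with $\sum_kT_k\le T$. On $\Phi^k$, an arm $i$ priced $p_{k-1}$ has $D_i\le d$. Let $x_k$ be the expected fraction of phase $k$ that $\pi$ spends on arms priced at least $p_k$. Either $\mathsf{Quality\_Reg}_\pi\ge\beta nd/2$ on $\Phi^n$, or $x_k\ge\beta/2$ for some $k$.*

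*Proof.* Arm $i$ is a leader until phase $k$ begins. On $\Phi^k$, $M$ grows by only $d$ after that, so $D_i\le d$.

The instances $\Phi^k$ and $\Phi^n$ agree through phase $k$, so $x_k$ is the same on both. On $\Phi^n$ we have $B(0,T)=\beta nd$ and $\mathbf E\,G(0,T)=d\sum_kx_k$. The claim follows. ∎

**Proof of Theorem 1.** Take $p_k=k/n$, $d=D$ and $T_k=\lceil\sqrt{DT}\rceil$. The phases end by round $T/2$. In the first case of Lemma 4, the quality regret is at least $\beta nD/2\ge\beta\sqrt{DT}/16$.

Otherwise some $x_k\ge\beta/2$. On $\Phi^k$, with probability at least $\beta/4$, more than $\beta T_k/4$ rounds of phase $k$ then have price at least $p_k$. One of these rounds is not deleted, so every later undeleted round has price at least $p_k$. There are at least $T/2-T/16\ge T/4$ such rounds. The cost regret against an arm priced $p_{k-1}$ is therefore at least $\beta T/(16n)\ge\beta\sqrt{DT}/4$. ∎

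**Proof of Theorem 2.** Take a chain attaining $\theta_n$, with gaps $\delta_k=p_k-p_{k-1}$. Set $d=D$ and

$$T_k=\big\lceil\max\{D,\ T\theta_n/(2\delta_k)\}\big\rceil.$$

Then $\sum_kT_k\le n(D+1)+T/2\le T$. The first case of Lemma 4 gives the quality bound on $\Phi^n$. In the second case, the cost regret on $\Phi^k$ against an arm priced $p_{k-1}$ is at least $x_kT_k\delta_k\ge\beta T\theta_n/4$. ∎

**Proof of Theorem 3.** Let $p_k=\frac12+\frac k{2n}$ for $0\le k\le n$, and let $m=\lfloor(K-2)/n\rfloor$. One arm, the *free arm*, has price 0. There are $m$ arms at each of $p_0,\dots,p_{n-1}$. The remaining arms, of which there is at least one, have price $p_n=1$. Note that $nm\ge(K-2)/2\ge K/6$. Set

$$T_0=\Big\lfloor\frac T2\Big\rfloor\ge\frac T3,\qquad T_1=\dots=T_n=\Big\lfloor\frac T{2n}\Big\rfloor\ge\frac T{4n},\qquad\epsilon=\frac14\min\Big\{\Big(\frac K{nT}\Big)^{1/3},\frac1n\Big\},$$

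and $d=\epsilon T_0$. Then $d\le T_1$.

The *opening* consists of $T_0$ rounds in which the free arm is $\mathrm{Ber}(\beta/2)$ and all other arms are $\mathrm{Ber}(1/2)$. We use three kinds of instance, each padded with zero rewards.

- $\Psi^0$ is the opening alone. The free arm has zero quality regret.
- $\Psi^*$ is the opening followed by all $n$ staircase phases. An arm priced 1 is always a leader.
- For each arm $j$ priced $p_{k-1}$ with $1\le k\le n$, $\Psi^j$ is the opening with the mean of arm $j$ raised by $\epsilon$, followed by phases $1,\dots,k$. Arm $j$ gains a lead of $d$ and uses it up exactly at the end of phase $k$. It is always a leader.

Each instance thus has an arm with $D_i=0$. Fix a policy, and let $Z$ be its worst-case sum of regrets over such instances and arms. Both regrets are nonnegative, so each is at most $Z$.

Let $N_j$ be the number of pulls of arm $j$ in the opening. Its law is the same on $\Psi^0$ and $\Psi^*$. The cost regret on $\Psi^0$ gives $\sum_j\mathbf EN_j\le2Z$, where the sum excludes the free arm.

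Define $x_k$ on $\Psi^*$ as in Lemma 4, and let $\bar x=\frac1n\sum_kx_k$. On $\Psi^*$,

$$B(0,T)=\beta T_0/2+\beta nd,\qquad\mathbf E\,G(0,T)\le\beta T_0/2+Z+nd\,\bar x.$$

The quality regret is at most $Z$, so

$$\beta-\bar x\le\frac{2Z}{nd}\le\frac{6Z}{n\epsilon T}.\tag{1}$$

Now take $j$ priced $p_{k-1}$. Through phase $k$, the instances $\Psi^*$ and $\Psi^j$ differ only in the opening rewards of arm $j$. By Lemma 2, the expected fraction of phase $k$ spent at prices at least $p_k$ on $\Psi^j$ is at least $x_k-\epsilon\sqrt{2\mathbf EN_j}$. Each such round overpays by at least $1/(2n)$, so

$$x_k\le\epsilon\sqrt{2\mathbf EN_j}+8n^2Z/T.$$

Average over the $nm$ choices of $j$. Jensen's inequality and (1) give

$$\beta\le\frac{6Z}{n\epsilon T}+5\epsilon\sqrt{\frac ZK}+\frac{8n^2Z}T.$$

One of the three terms is at least $\beta/3$. Therefore

$$Z\ge\min\Big\{\frac{\beta n\epsilon T}{18},\ \frac{\beta^2K}{225\epsilon^2},\ \frac{\beta T}{24n^2}\Big\}.$$

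Substituting $\epsilon$ proves the theorem. ∎

We also need the stationary lower bound of Sinha et al. for our definitions of regret.

**Lemma 5.** *For $c=(0,1,\dots,1)$, both $\mathcal R(c,0)$ and $\mathcal R_{\rm net}(c,0)$ are at least $\frac\beta{32}K^{1/3}T^{2/3}$.*

*Proof.* Let $\epsilon=\frac14(K/T)^{1/3}$, and let $Z$ be the worst-case regret of a policy. Run the opening for all $T$ rounds, and let $N$ count the pulls of arms priced 1. Under either notion of cost, $\mathbf EN\le Z$. Some arm $j$ priced 1 therefore has $\mathbf EN_j\le2Z/K$.

In a second instance, raise the mean of arm $j$ by $\epsilon$. There $D_j=0$ and $B(0,T)-G(0,T)\ge\beta\epsilon T-N$.

By Markov's inequality, the event $\{N>\beta\epsilon T/2\}$ has probability at most $2Z/(\beta\epsilon T)$ in the first instance. Its complement obeys the same bound in the second. Lemma 2 now gives

$$1\le\frac{4Z}{\beta\epsilon T}+2\epsilon\sqrt{\frac ZK}.$$

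Hence $Z\ge\min\{\beta\epsilon T/8,\ K/(16\epsilon^2)\}$, which is the claimed bound. ∎

## C Performance of Algorithms

**Proof of Theorem 4.** The complement of $\mathcal E$ contributes at most 1 to each regret. The expected number of pulls above the cap is at most $\gamma T$. The rest of the argument takes place on $\mathcal E$.

*Cost regret.* Suppose $b_t>c_i$, and let $v$ be the lowest common ancestor of the leaves $c_i$ and $b_t$. Then $c_i\le z_v$ and $b_t-c_i\le w_v$. The walk went right at $v$, so

$$2^{1-j_v}Q=h_v<U_i(t)\le D_i+2\sigma\le Q/n.$$

Thus $2^{j_v-1}>n$. Minimality of $j_v$ gives $w_v\tau_v\le T\theta_{2^{j_v-1}}\le T\theta_n$.

Since $\tau_v$ increases at each visit, at most $T\theta_n/w_v$ rounds are assigned to $v$ in this way. The leaf $c_i$ has at most $H$ ancestors. Hence $\sum_t(b_t-c_i)_+\le HT\theta_n$, which proves the cost bound.

*Quality regret.* Say that a node *flips* at a visit if it turns differently than at its previous visit. The *weight* of the flip is the node's current tolerance. Tolerances never decrease, and a left turn requires $h_v\ge\sigma$. Every flip therefore has weight at least $\sigma$.

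*Step 1: the total weight of all flips is at most $4H^2Q$.*

While $h_v$ is constant, the test at $v$ can change only from true to false, because the $U_i$ are nondecreasing. So $v$ flips at most twice for each value of $j_v$: once at the first visit with that value, and once later.

Nodes of the same depth cover disjoint price intervals, and their counters sum to at most $T$. By Lemma 1, fewer than $2^j$ of them ever have $w_v\tau_v>T\theta_{2^j}$. Summing over the $H$ depths and the $H$ values of $j$ bounds the total weight by

$$H\sum_{j=1}^H2^j\cdot2\cdot2^{1-j}Q=4H^2Q.$$

*Step 2: each epoch other than the last is charged to a flip.*

Let an epoch end at round $t<T$. The walks of rounds $t$ and $t+1$ separate at some node $v$, which flips in round $t+1$. Let $h$ be the weight of this flip. We claim that some arm allowed in the epoch has $D_i(t)\le h$.

Suppose $v$ went right in round $t$ and left in round $t+1$. Then some arm satisfies $c_i\le z_v<b_t$ and $D_i(t)\le U_i(t+1)\le h$, as claimed.

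Suppose instead that $v$ went left in round $t$. Let $u$ be the node of the last left turn in that round, so that $b_t=z_u$. Some allowed arm has $D_i(t)\le U_i(t)\le h_u$. The node $u$ is $v$ or a descendant of $v$, so $w_u\tau_u\le w_v\tau_v$. In round $t$ we therefore have $h_u\le h_v\le h$, which proves the claim.

*Step 3: summing over epochs.*

If the walk of round $T$ has a left turn, its last left turn supplies an allowed arm with $D_i\le Q$. Otherwise all arms are allowed in the last epoch.

Split any window into its intersections with the epochs, and apply Lemma 3(iii) to each piece. The exploration terms total at most $2\gamma T$. Apart from these, an epoch charged to a flip of weight $h$ contributes at most $h+\sigma\le2h$. The last epoch contributes at most $Q+\sigma\le2Q$. Different epochs are charged to different flips, so

$$B(s,t)-G(s,t)\le8H^2Q+2Q+2\gamma T$$

for all windows. This proves the quality bound.

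*Stationary instances.* Let $\mu_*=\max_i\mu_i$, and let $j$ be the best allowed arm in an epoch $(s,t]$. In each round $u$ of the epoch,

$$(\beta\mu_*-\mu_{I_u})_+\le(\beta\mu_*-\mu_j)_++(\mu_j-\mu_{I_u})+\mathbf 1\{I_u\notin A_u\}.$$

The first terms sum to at most $D_i(t)$ for every allowed arm $i$, and vanish if all arms are allowed. The second terms sum to at most $\sigma+2\gamma(t-s)$, by Lemma 3(ii). The charging above applies unchanged, and the third terms add at most $\gamma T$ in expectation. ∎

**Proof of Theorem 5.** Let $F(n)=nD+(n^2K)^{1/3}T^{2/3}$. For every price vector and every $n\ge1$,

$$\mathcal R(c,D)=\tilde O\big(F(n)+T\theta_n\big).\tag{2}$$

To see this, apply Theorem 4 with $\gamma=(n^2K/T)^{1/3}$ and $Q=n(D+2\sigma)$. Both $\gamma T$ and $n\sigma$ are $\tilde O((n^2K)^{1/3}T^{2/3})$. If $\gamma>\frac12$ or $\sigma>T$, then $T=\tilde O(F(n))$ and (2) is trivial.

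(a) Here $F(n)\le2nD$ and $1\le n_*<L$. For $n=n_*+1$ we have $T\theta_n<nD\le2n_*D$, so (2) gives the upper bound.

For the lower bound, note that $D\ge4$ and $n_*D\le T$. Theorem 2 therefore applies with $n_*$ and $D/4$. Since $T\theta_{n_*}\ge n_*D$, it gives $\mathcal R(c,D)\ge\beta n_*D/8$.

(b) Let $W=D^{2/3}T^{1/3}+K^{1/4}T^{3/4}$ and $n_W=\lceil\sqrt{T/W}\rceil$. We must show that the supremum is $\tilde\Theta(\min\{F(L),W\})$. Since $T^{3/4}\le W\le2T$,

$$\sqrt{T/W}\le n_W\le2\sqrt{T/W}\le T/4.$$

We have $D\sqrt T\le W^{3/2}$ and $KT^3\le W^4$, and at least one of these is tight up to a constant. Consequently

$$n_WD\le2W,\qquad F(n_W)=\Theta(W),\qquad T/n_W^2=\Theta(W).$$

The upper bound follows from (2) with $n=L$, where $\theta_L=0$, and with $n=n_W$.

For the lower bound, let $n=\min\{L,n_W\}$. We treat the two terms of $F(n)$ separately.

- If $D>0$, apply Theorem 2 with $n'=\max\{1,n-1\}$, prices $0,1/n',\dots,1$, and $D/16$ in place of $D$. Its condition holds because $nD\le4T$ and $n\le T/4$. This gives $\Omega(\min\{nD,\,T/n^2\})$.
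- Apply Lemma 5 if $n\le2$, and Theorem 3 with $n-2$ if $n\ge3$. This gives $\Omega(\min\{(n^2K)^{1/3}T^{2/3},\,T/n^2\})$.

All these price vectors have at most $L$ distinct prices. The supremum is thus $\Omega(\min\{F(n),T/n^2\})$. Finally, $T/n^2=\Omega(W)$, and $F(n)$ is either $F(L)$ or $\Theta(W)$. ∎

**Proof of Theorem 6.** *Lower bound.* Take $c=(0,1,\dots,1)$. Lemma 5 gives $\Omega(K^{1/3}T^{2/3})$. Theorem 2 with $n=1$ and $D/4$ gives $\Omega(D)$. Its benchmark then has price 0, so the two notions of cost agree.

*Upper bound.* Let $\gamma=\frac12(K/T)^{1/3}$. We may assume $\sigma\le T$, since the bound is trivial otherwise. Let $f_t$ be the least price of an arm with $U_i(t)\le D+2\sigma$, or 1 if there is no such arm. Set $f_{T+1}=f_T$. The sequence $f_t$ is nondecreasing. On $\mathcal E$, it is at most $c_i$ whenever $D_i\le D$.

Replace Step 2 by a rule that works in stages. The first stage is round 1, with cap $f_1$. After a stage ends at round $s$, define the credit and the next cap by

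$$S=1+\sum_{u\le s}(f_{s+1}-b_u),\qquad b=f_{s+1}+\frac S{2s}.$$

The cap need not be one of the prices. The new stage ends at the first round $t>s$ with $f_{t+1}>b$, $t=2s$, or $t=T$. The credit then becomes

$$S'=S+s(f_{t+1}-f_{s+1})+(t-s)(f_{t+1}-b).$$

The first credit is at least 1. If $S>0$, then $S'\ge S/2$, because $t-s\le s$ and $f_{t+1}-b\ge-S/(2s)$. All credits are therefore positive. If $f_{t+1}>b$, the same formula gives $S'\ge3S/2$.

At most $1+\log_2T$ stages after the first end for either of the other two reasons, and no credit exceeds $T+1$. There are consequently $O(\log T)$ stages.

The final credit is positive, so $\sum_tb_t\le1+Tf_T$. The net cost regret against any arm with $D_i\le D$ is therefore at most $\gamma T+2$.

In the last round $t$ of any stage, we have $f_t\le b_t$. On $\mathcal E$, either some allowed arm has $D_i(t)\le D+2\sigma$, or all arms are allowed. Applying Lemma 3(iii) stage by stage bounds the quality regret by

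$$O(\log T)(D+3\sigma)+2\gamma T+1=\tilde O(D+K^{1/3}T^{2/3}).\qquad∎$$

**Proof of Theorem 7.** (a) For the first $\lfloor T/2\rfloor$ rounds, let the most expensive arms pay 1 and all others pay 0. If only a cheapest arm pays 1 afterwards, that arm is acceptable at time $T$. The policy therefore pulls the most expensive arms $o(T)$ times in expectation during the first half. If instead all later rewards are zero, it earns $o(T)$, while $M(T)=\lfloor T/2\rfloor$.

(b) *No larger ratio is attainable.* Write the distinct prices as $p_1<\dots<p_L$. Use $L-1$ phases of length $\lambda=\lfloor T/L\rfloor$, and let $M_k=\beta^{L-1-k}\lambda$. The rewards per round are as follows.

- In phase 1, arms priced $p_1$ pay $\beta M_1/\lambda$ and all others pay $M_1/\lambda$.
- In phase $k\ge2$, arms priced above $p_k$ pay $(M_k-M_{k-1})/\lambda$ and all others pay 0.
- After the last phase, all rewards are 0.

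At the end of phase $k$, the leader has earned $M_k$. An arm priced $p_k$ has earned $\beta M_k$ and has been acceptable throughout. If the instance were cut off there, that arm would be acceptable at all times. The policy therefore pulls arms priced above $p_k$ only $o(T)$ times in expectation during phase $k$.

On the full instance it earns at most $\beta M_1+o(T)=\beta^{L-1}\lambda+o(T)$, whereas $M(T)=\lambda$.

*The ratio $\beta^{L-1}$ is attainable.* Take $\gamma=T^{-1/3}$, with $T$ large enough that $\sigma\le T$. Discard arm $i$ after the first round $u$ with $\hat R_i(0,u)<\beta\hat M(u)-\sigma/3$. Let the cap be the least price of an undiscarded arm, or $p_L$ if none remains. Discarding affects only the cap.

On $\mathcal E$, an arm that is acceptable at all times is never discarded. The cost regret against it is at most $\gamma T+1$.

The cap never decreases, so at most $L-1$ epochs have a cap below $p_L$. Let $(s,t]$ be one of them. Some allowed arm is undiscarded at the start of round $t$. On $\mathcal E$, it satisfies $R_i(0,t)\ge\beta M(t)-2\sigma/3-1\ge\beta M(t)-\sigma$.

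Put $\xi=2\sigma+2\gamma T$. Lemma 3(ii), together with $R_i(0,s)\le M(s)$ and $G(s,t)\ge0$, gives

$$G(s,t)\ge\big(\beta M(t)-M(s)\big)_+-\xi.$$

If $G(0,s)\ge\beta^kM(s)-k\xi$, it follows that

$$G(0,t)\ge\beta^kM(s)+\beta^k\big(\beta M(t)-M(s)\big)-(k+1)\xi=\beta^{k+1}M(t)-(k+1)\xi.$$

In an epoch with cap $p_L$, Lemma 3(ii) applied to a leader at time $t$ gives $G(s,t)\ge M(t)-M(s)-\xi$. That epoch loses no further factor of $\beta$.

By induction from $k=0$, we have $G(0,T)\ge\beta^{L-1}M(T)-L\xi$ on $\mathcal E$. Since $L\xi=o(T)$ and $\Pr(\mathcal E)\ge1-1/T$, the proof is complete. ∎
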